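# EXTRACTING PROBABILISTIC RULES FROM THRESHOLD NETWORKS WITH LARGE WEIGHTS AND MANY HIDDEN NEURONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a deterministic algorithm that computes, within an additive error $\varepsilon$, the probability that a network of linear threshold functions outputs 1. For every fixed $\gamma>0$ it runs in time $2^{\gamma n_2}\min\{2^{n_2},c^{n_3}\}(N/\varepsilon)^c$, where $n_i$ is the width of layer $i$, $N$ is the bit length of the network, and $c$ is a constant. In contrast to the exact algorithm of Liu, Melkman and Akutsu, the time is polynomial in the bit length of the weights. For networks with one hidden layer it is also subexponential in the number of hidden neurons. For general networks the base of the exponential is arbitrarily close to 2, and a base below 2 would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

***Keywords*** neural networks · rule extraction · threshold functions · deterministic approximate counting

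## 1 Introduction

A trained neural network is easier to understand when its behavior can be summarized by short rules. Exact Boolean rules are often too long, so Liu et al. (2020) proposed rules that give the probability of the output $z=1$ when a few inputs are fixed. Their main result (Theorem 18) computes this probability exactly for a threshold network with layer widths $n_1,\dots,n_L$, in time

$$O\Big(n_1\prod_{i=1}^{n_2}\Gamma_i+3^{n_2}+2^{n_2}\sum_{i=2}^{L-1}n_in_{i+1}\Big).\tag{1}$$

Here the $\Gamma_i$ are the thresholds of the first hidden layer after its weights have been made non-negative.

The bound has two limitations. First, the $\Gamma_i$ can be exponential in the input length, and even for weights $\pm1$ their product can be $n_1^{\Theta(n_2)}$. Second, the algorithm visits every state of the first hidden layer, a drawback that those authors single out for further work.

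Write $n=n_1$ and $k=n_2$. Existing approximation methods fall into the following groups.

- Sampling is fast, but its answer is correct only with high probability.
- Branching programs (Gopalan, Klivans and Meka, 2010) approximate each hidden neuron separately. Their product gives a deterministic algorithm with a factor $(nk/\varepsilon)^{O(k)}$ in the running time. Faster methods exist for a single neuron (Jin et al., 2026; Chen et al., 2026).
- Pseudorandom generators treat special upper layers. Enumerating the seeds takes time $2^{O((k\log(k/\varepsilon)+\log n)\log(k/\varepsilon))}$ for monotone functions of the hidden neurons (Gopalan, O'Donnell, Wu and Zuckerman, 2010), and $n^{\mathrm{poly}(\log k,1/\varepsilon)}$ for their conjunction (O'Donnell et al., 2018). Qin et al. (2026) extend the latter approach to majority functions.

We prove (Theorem 12) that for every $\gamma>0$ there is a constant $c$ such that additive error $\varepsilon$ is achieved deterministically in time

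$$2^{\gamma k}\,\min\{2^{k},\,c^{\,n_3}\}\,(N/\varepsilon)^{c}.\tag{2}$$

Thus the product of thresholds in (1) disappears, and the base 3 becomes arbitrarily close to 2. If $n_3=o(k)$, and in particular for one hidden layer, the exhaustive search disappears too. Unlike (1), the result is not exact. Section 2.2 explains why this is unavoidable and why the base 2 is a natural limit.

The algorithm cuts the inputs into a constant number of blocks, each of which can change only a small fraction of the hidden neurons. One string of $k+o(k)$ bits is then reused to sample every block. This reuse of a string is due to Nisan and Zuckerman (1996) and Impagliazzo et al. (2019), and Hatami et al. (2021) applied it to sparse threshold circuits. That a small block seldom changes one threshold function is the idea behind the noise stability bound of Peres (2004). The main work here is to obtain a version for $k$ arbitrarily correlated neurons that fails with probability only $2^{-\Omega(k)}$. This is what keeps (2) polynomial in $1/\varepsilon$. Other borrowed ideas are credited where they are used.

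## 2 Preliminaries

### 2.1 Problem Definition

We use the model of Liu et al. (2020). The network has $L\ge3$ layers of threshold functions with integer weights and thresholds, and its last layer is the neuron $z$. The inputs $x_1,\dots,x_n$ are independent bits, and each $p_j=\Pr(x_j=1)$ is given with $O(1)$ bits. After constant inputs are absorbed into the thresholds, $p_j\in[\alpha,1-\alpha]$ for a constant $\alpha>0$.

Let $a_j\in\mathbb Z^k$ be the vector of weights leaving $x_j$, and let $\theta\in\mathbb Z^k$ be the thresholds of layer 2. For $B\subseteq[n]=\{1,\dots,n\}$ put

$$X_B=\sum_{j\in B}a_jx_j,\qquad S=X_{[n]}-\theta .$$

Layer 2 computes the *pattern* $y=H(S)$, where the Heaviside function $H$ is applied to each coordinate. The later layers compute a function $z=g(y)$. The problem is to approximate $\Pr(z=1)$. Conditioning on some inputs gives another instance of the same problem.

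### 2.2 Hardness

Deciding whether $\Pr(z=1)>0$ is NP-hard already for $k=2$ (Liu et al., 2020, Theorem 15). Hence, unless P = NP, neither the exact value nor a multiplicative approximation can be computed in time (2).

Next take $n=k$, $y=x$ and uniform inputs, so that the later layers can simulate any Boolean circuit. An algorithm with error $1/6$ and time $(2-\gamma)^kN^{O(1)}$ would approximate the acceptance probability of circuits faster than exhaustive search. This implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Williams, 2013).

For deterministic algorithms that only evaluate $g$, the limit is unconditional. After fewer than $2^{k-1}$ evaluations that all return 0, the answer could still be 0 or greater than $1/2$.

### 2.3 Known Results

We use the following four results.

**(F1)** (Buhrman et al., 1999.) For $2^{-k}\le\delta\le1/3$, some real polynomial of degree $O(\sqrt{k\log(1/\delta)})$ is within $\delta$ of the AND function at every point of $\{0,1\}^k$.

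**(F2)** (Rudelson and Vershynin, 2015, Corollary 1.4.) Suppose $\zeta$ has independent real coordinates, each lying in any interval of length $2r$ with probability at most $p$. For an orthogonal projection $\Pi$ of rank $d$, we have $\Pr(\|\Pi\zeta\|\le r\sqrt d)\le(Cp)^d$, where $C$ is absolute.

**(F3)** (Boucheron et al., 2013, Theorem 6.10.) If $x$ has independent coordinates in $[0,1]$ and $f$ is convex and $\lambda$-Lipschitz, then $\Pr(f(x)>Ef(x)+r)\le e^{-r^2/(2\lambda^2)}$.

**(F4)** (The extractor of Guruswami et al., 2009, Theorem 1.5, stated as a sampler.) For $m\ge2h$ and $\delta>0$ there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^m\times\{0,1\}^{O(\log(m/\delta))}\to\{0,1\}^h$ with the following property. For each $F\subseteq\{0,1\}^h$, all but at most $2^{2h+1}$ strings $\mathbf s$ satisfy
$$\big|\Pr\nolimits_{\mathbf r}(\mathrm{Ext}(\mathbf s,\mathbf r)\in F)-2^{-h}|F|\big|\le\delta .$$

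### 2.4 Parameters

Choose a constant $\rho$ sufficiently small in terms of $\alpha$ and $\gamma$, and then a constant $\beta$ sufficiently small in terms of $\rho$. Both are powers of $1/2$. Except in Lemmas 2 and 3 and Theorem 12, assume $k\ge k_0$, where $k_0$ is sufficiently large in terms of $\beta$. Put

$$u=\rho^{-5},\quad t=\rho^{-6},\quad \ell=\rho^{-1/4},\quad \sigma=\rho^{13/2},\quad\eta=\rho^8,$$
$$h=\lceil\rho^{1/3}k\rceil,\qquad d=\lfloor\beta^2k\rfloor,\qquad \nu=2^{-2\beta^2k}.$$

Binomial sums are bounded by $\binom{k}{\le r}\le(ek/r)^r$ without further mention.

Multiply every $a_j$ by $2t$ and replace $\theta_i$ by $2t\theta_i-t$. This leaves $y$ unchanged, so we may assume that

$$|S_i|\ge t\quad\text{for every } i \text{ and every input}.\tag{3}$$

## 3 Approximation of Weighted Sums by Lists

**Definition 1.** *A box is a product of intervals, which may be unbounded. It has order $r$ if at most $r$ of the intervals differ from $\mathbb R$. Two random vectors are $(r,\delta)$-close if their probabilities of lying in any box of order $r$ differ by at most $\delta$.*

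Adding the same independent vector to both preserves closeness. We identify a list with a uniformly random entry of it. Equal entries are distinguished by their positions, which also break ties in sorting.

This section combines standard tools: range trees (Bentley, 1980), their analysis in high dimension (Chan, 2008), and greedy resampling. For the last, see Lacoste-Julien et al. (2015) and, in deterministic counting, Yin and Zhang (2026).

**Lemma 2.** *Let $P$ be a list of at most $2^b$ points of $\mathbb R^r$, and let $q=\binom{b+r}{r}$. There are $q$ partitions of $P$, whose parts are called cells, such that the entries in any box form a disjoint union of at most $2^rq$ cells.*

*Proof.* Pad $P$ to length $2^b$. Each tuple of non-negative integers $(s_1,\dots,s_r)$ with sum at most $b$ gives one partition. Sort by the first coordinate and cut into $2^{s_1}$ equal runs. Then sort each run by the second coordinate and cut it into $2^{s_2}$ equal runs, and so on.

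An interval of a sorted list is a disjoint union of dyadic runs, at most two of each length. Applying this to each coordinate in turn decomposes a box into at most $2^r$ cells from each partition. □

**Lemma 3.** *Let $B\subseteq[n]$, $1\le r\le k$ and $0<\delta<1$. If $m=2^b\ge2\big(64^r\binom kr n/\delta\big)^4$, then a list of length $m$ that is $(r,\delta)$-close to $X_B$ can be computed in time polynomial in $m$ and $N$.*

*Proof.* Start with $m$ zero vectors and add the inputs of $B$ one at a time. Given the current list $P=(\xi_1,\dots,\xi_m)$ and the next input $j$, it suffices to find a list that is $(r,\delta/n)$-close to $P+a_jx_j$.

For each set of $r$ coordinates, build the cells of the $2m$ points $\xi_i,\ \xi_i+a_j$. Here $q=\binom{b+1+r}{r}$. Let $\phi_i^0,\phi_i^1$ be the incidence vectors of these two points with all the cells, and put $\bar\phi_i=(1-p_j)\phi_i^0+p_j\phi_i^1$.

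The vector $\phi_i^{x_j}-\bar\phi_i$ has mean zero and expected squared norm at most $\binom krq$. Choose bits $b_1,b_2,\dots$ in turn, each minimizing the norm of the partial sum below. Then

$$\Big\|\sum_{i=1}^m(\phi_i^{b_i}-\bar\phi_i)\Big\|^2\le m\binom krq .$$

So the list $(\xi_i+a_jb_i)_i$ errs by at most $(\binom krq/m)^{1/2}$ on a cell, and by at most $2^rq$ times this on a box of order $r$.

The binomial theorem gives $q\,2^{-(b+1)/6}(1-2^{-1/6})^r\le1$, whence $q\le10^r(2m)^{1/6}$. The error on a box is therefore at most $64^r\binom kr(2/m)^{1/4}\le\delta/n$. □

Each pattern corresponds to a box. Thus Lemma 3 with $r=k$ and $\delta=\varepsilon2^{-k}$ solves our problem in time

$$(2^kN/\varepsilon)^{O(1)}.\tag{4}$$

This is sufficient when $k=O(\log(n/\varepsilon))$. For larger $k$ we need much shorter lists.

**Lemma 4.** *If $n\le2^{\rho k}$, a list of length $2^h$ that is $(k,2^{-6\rho k})$-close to $X_B$ can be computed in time polynomial in $2^h$ and $N$.*

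*Proof.* Apply (F1) with error $2^{-6\rho k-2}$. The polynomial has degree $r=O(\sqrt\rho\,k)$ and Fourier coefficients of absolute value at most 2. Hence the absolute values of its monomial coefficients sum to at most $\Lambda=2\cdot3^r\binom k{\le r}$.

The indicator of a box is the AND of $k$ interval indicators, and each monomial in these is the indicator of a box of order $r$. So $(r,\,2^{-6\rho k-1}/\Lambda)$-closeness suffices. For this Lemma 3 requires length $2^{O(\sqrt\rho\log(1/\rho))k}\le2^h$. □

## 4 Partition of the Input Neurons

### 4.1 Scales and Light Blocks

A *block* is a nonempty interval of $[n]$. For each block and each hidden neuron we define a scale. It measures how far the block moves that neuron once the directions shared by many neurons are disregarded. The construction is a regularized form of the rescalings of Forster (2002) and Cohen et al. (2015).

Let $A_B$ have columns $a_j$ for $j\in B$. For a positive diagonal matrix $W=\mathrm{diag}(w_1,\dots,w_k)$ put

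$$M=W^{-1}[A_B\ \ I],\qquad K=M(I+\beta M^TM)^{-1}M^T=\big((MM^T)^{-1}+\beta I\big)^{-1}.$$

In the positive semidefinite order, $0\preceq K\preceq MM^T$ and $K\preceq\beta^{-1}I$.

**Lemma 5.** *Positive integers $w_i$ with $1/4\le K_{ii}\le1$ for all $i$ can be computed in polynomial time.*

*Proof.* Initially let $w_i$ be the least power of two that is at least the norm of row $i$ of $[A_B\ I]$. Then every $K_{ii}\le1$.

While some $K_{ii}<1/4$, halve $w_i$ for the first such $i$. This doubles row $i$ of $M$ and decreases $(I+\beta M^TM)^{-1}$. So $K_{ii}$ grows by a factor of at most 4, and no other diagonal entry grows.

Since $MM^T\succeq W^{-2}$, we have $K_{ii}\ge1/(w_i^2+\beta)$. Hence $w_i$ is never halved once it equals 1, and the number of steps is polynomial. □

Denote the results by $w_i(B)$, $M(B)$ and $K(B)$.

**Definition 6.** *A block $B$ is light if there are pairwise disjoint blocks $B_1,\dots,B_t$ such that, for all but at most $\rho k$ indices $i$, at least $u$ of them satisfy $w_i(B_l)\ge w_i(B)$.*

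**Lemma 7.** *In polynomial time, $[n]$ can be partitioned into at most $t$ light blocks and fewer than $t$ single inputs.*

*Proof.* We first show that among any $t$ disjoint blocks one is light. For each $i$, sort them by decreasing $w_i$. Only the first $u-1$ can fail the condition of Definition 6 at $i$. So some block fails at fewer than $uk/t=\rho k$ indices.

Now scan $[n]$ from the left, repeatedly cutting off the shortest initial block that is not light. This happens fewer than $t$ times. Each removed block, without its last input, is light or empty, and so is the final remainder. Lightness can be tested by trying all $n^{O(t)}$ choices of $B_1,\dots,B_t$. □

### 4.2 Neurons Close to Their Thresholds

**Definition 8.** *For a block $B$ and $v\in\mathbb R^k$, the index $i$ is near if $|v_i|\le2\ell w_i(B)$. The vector $v$ is crowded for $B$ if more than $3\rho k$ indices are near.*

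**Lemma 9.** *Let $B$ be light and let $Y$ be $(2d,(\rho/2)^{2d})$-close to $S$. Then $Y$ is crowded for $B$ with probability at most $2^{t+4}\nu$.*

*Proof.* To each non-exceptional index $i$ in Definition 6, assign a set of $u$ blocks with $w_i(B_l)\ge w_i(B)$. Group the indices by this set into at most $2^t$ classes. Call a class *large* if it has at least $\rho k2^{-t}$ elements.

The other classes and the exceptional indices account for at most $2\rho k$ indices. So in a crowded vector some large class $Z$ has more than $\rho|Z|$ near indices. Fix a large class $Z$, and number its blocks $B_1,\dots,B_u$. We show that this event has probability at most $4\cdot4^{-d}$.

For a sequence $J\in Z^{2d}$, let $M_J(B_l)$ consist of the corresponding rows of $M(B_l)$. Call $J$ *spread* if each of these $u$ matrices has $d$ singular values that are at least $8^{-1/2}$.

*Claim 1. If $Z'\subseteq Z$ and $|Z'|\ge\rho|Z|$, then at least half of the sequences in $(Z')^{2d}$ are spread.*

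For $K=K(B_l)$ we have $\sum_{i'}K_{ii'}^2=(K^2)_{ii}\le1/\beta$. Choose $J$ uniformly, and sum the squares of the off-diagonal entries of the $u$ matrices $K_{JJ}$. The expectation of this sum is at most

$$\frac{4ud^2}{\beta|Z'|}\le\frac{4u\beta2^t}{\rho^2}\,d\le\frac d{128}.$$

With probability at least $1/2$ the sum is at most $d/64$. In that case the off-diagonal part of each $K_{JJ}$ has at most $d$ eigenvalues below $-1/8$. The diagonal entries are at least $1/4$, so $K_{JJ}$ has $d$ eigenvalues that are at least $1/8$. The claim follows from $M_JM_J^T\succeq K_{JJ}$.

*Claim 2. If $J$ is spread, then all its indices are near in $S$ with probability at most $(\rho/2)^{2d}$.*

We use characteristic functions, as in Halász (1977). Let $\mathbf b_1,\dots,\mathbf b_u$ be new independent uniform vectors in $\{0,1\}^k$. Let $Q\in\mathbb R^{2d}$ have the coordinates $(S+\sum_l\mathbf b_l)_i/w_i(B)$ for $i$ in $J$. By (3), the event in the claim implies that every coordinate of $Q$ has absolute value at most $4\ell$, and so $\|Q\|^2\le32\ell^2d$.

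We can write $Q=Q_0+Q_1+\dots+Q_u$ with independent terms, where for $l\ge1$
$$Q_l=\Delta_lM_J(B_l)\binom{x_{B_l}}{\mathbf b_l}$$
and $\Delta_l$ is diagonal with entries $w_i(B_l)/w_i(B)\ge1$. Let $\varphi_l$ be the characteristic function of $Q_l$, and let $\omega$ be a centered Gaussian vector with covariance $\ell^{-2}I$. By the Markov and Hölder inequalities, the probability in the claim is at most

$$e^{16d}\,E\,e^{-\|Q\|^2/(2\ell^2)}\le e^{16d}\,E\prod_{l=1}^u|\varphi_l(\omega)|\le e^{16d}\max_{1\le l\le u} E|\varphi_l(\omega)|^u .$$

As $u$ is even, $|\varphi_l|^u$ is the characteristic function of $\Delta_lM_J(B_l)\zeta$. Here the coordinates of $\zeta$ are independent, and each is the difference of two independent binomial variables with $u/2$ trials and a common parameter in $[\alpha,1-\alpha]$. Each coordinate is an integer and takes any given value with probability $O(1/\sqrt{\alpha u})$.

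Since $J$ is spread, $\|\Delta_lM_J(B_l)\zeta\|^2\ge\|\Pi\zeta\|^2/8$ for an orthogonal projection $\Pi$ of rank $d$. Applying (F2) with $r=s\ell$ for $s=1,2,\dots$ gives

$$E|\varphi_l(\omega)|^u\le E\,e^{-\|\Pi\zeta\|^2/(16\ell^2)}\le\sum_{s\ge1}\Big(e^{-(s-1)^2/16}\,\frac{C_1s\ell}{\sqrt u}\Big)^d\le\Big(\frac{C_2\ell}{\sqrt u}\Big)^d,$$

where $C_1,C_2$ depend only on $\alpha$. Because $\ell/\sqrt u=\rho^{9/4}$, the claim holds for small $\rho$.

The event in Claim 2 is a box of order $2d$, so for $Y$ it has probability at most $2(\rho/2)^{2d}$. The expected number of spread sequences consisting of near indices is thus at most $2(\rho|Z|/2)^{2d}$. If $Z$ has more than $\rho|Z|$ near indices, Claim 1 gives at least $(\rho|Z|)^{2d}/2$ such sequences. Markov's inequality yields the bound $4\cdot4^{-d}\le16\nu$. Summing over the classes completes the proof. □

### 4.3 Patterns Produced by One Block

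A *template* is a vector $\tau\in\{0,1,*\}^k$ with at most $4\rho k$ stars. A pattern $y$ *conflicts* with $\tau$ at $i$ if $\tau_i\notin\{*,y_i\}$. It *fits* a set of templates if it has at most $\eta k$ conflicts with one of them.

**Lemma 10.** *For every block $B$ and every $v\in\mathbb R^k$ there is a set $\mathcal T$ of at most $2^{\sqrt\beta k}$ templates such that*
$$\Pr\big(H(X_B+v)\text{ does not fit }\mathcal T\big)\le\Pr(X_B+v\text{ is crowded for }B)+\nu .$$

*Proof.* Let $W,M,K$ belong to $B$. Let $\Pi$ project onto the eigenvectors of $MM^T$ with eigenvalue greater than $1/\beta$. On these, $K$ has eigenvalues at least $1/(2\beta)$. As $\mathrm{tr}\,K\le k$, the rank of $\Pi$ is at most $2\beta k$.

On the remaining eigenvectors, $MM^T$ is at most $2K$ and at most $\beta^{-1}I$. Therefore $V=(I-\Pi)W^{-1}A_B$ has rows of norm at most $\sqrt2$ and operator norm at most $\beta^{-1/2}$. Write

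$$W^{-1}(X_B+v)=U+R,\qquad R=V(x_B-Ex_B).$$

Then $U$ lies in a fixed affine subspace of dimension at most $2\beta k$.

Hoeffding's inequality gives $\Pr(|R_i|\ge s)\le2e^{-s^2}$. Let $f$ be the distance from $R$ to the cube $[1-\ell,\ell-1]^k$. Integrating the tail bound gives $Ef^2\le2ke^{-(\ell-1)^2}\le\eta k/4$. As a function of $x_B$, $f$ is convex and $\beta^{-1/2}$-Lipschitz. By (F3), $f\le\sqrt{\eta k}$ except with probability $e^{-\beta\eta k/8}\le\nu$. In that case $|R_i|>\ell$ for at most $\eta k$ indices.

Set $\tau_i=1$ if $U_i>\ell$, $\tau_i=0$ if $U_i<-\ell$, and $\tau_i=*$ otherwise. The vector $\tau$ is determined by $2k$ halfspaces in the affine subspace, so it takes at most $\binom{2k}{\le2\beta k}\le2^{\sqrt\beta k}$ values. Let $\mathcal T$ consist of those values that are templates.

If $|R_i|\le\ell$, there is no conflict at $i$, and $\tau_i=*$ only if $i$ is near. So when $f\le\sqrt{\eta k}$ and $X_B+v$ is not crowded, there are at most $\eta k$ conflicts and at most $(3\rho+\eta)k\le4\rho k$ stars. □

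## 5 Extraction of Probabilistic Rules

### 5.1 A Small Family of Tests

We want one short sublist of a list $P$ to be accurate for many values $v$ of the remaining sum. For this purpose we express the relevant subsets of $P$ through a family that does not depend on $v$. The family is used only in the analysis. Put

$$k'=\begin{cases}0&\text{if }n_3\le\beta k,\\ k&\text{otherwise.}\end{cases}$$

**Lemma 11.** *For every list $P$ of $2^h$ points of $\mathbb R^k$ there is a family $\mathcal F$ of at most $2^{k'+3h}$ subsets of $P$ with the following properties. Call a set simple if it is a disjoint union of at most $2^{\sigma k}$ members of $\mathcal F$.*

*(a) The entries in any box of order $2d$ form a simple set.*

*(b) Let $v\in\mathbb R^k$ and $y(\xi)=H(\xi+v)$. Suppose that $y(\xi)$ fits a set $\mathcal T$ of at most $2^{\sqrt\beta k}$ templates for all but a fraction $\delta$ of $P$. Then, for each $o\in\{0,1\}$, the set $\{\xi\in P:g(y(\xi))=o\}$ becomes simple after at most $|P|(\delta+2\nu)/\eta$ entries are deleted.*

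*Proof.* For (a), include the cells of Lemma 2 for every set of $2d$ coordinates. Since $\beta$ is small, there are at most $2^{2h}$ of them, and a box needs at most $2^{\sigma k}$.

For (b), we refine a partition of $P$ in four steps, discarding some entries on the way. We bound both the number of parts for one pair $(v,\mathcal T)$ and the number of different parts over all pairs.

*Step 1: identifying a template.* Choose a uniform sequence $J$ of $r=\lceil\beta^{1/4}k\rceil$ indices. Fix an entry $\xi$. By Hoeffding's inequality, except with probability $2|\mathcal T|e^{-2\eta^2r}\le\nu$, the rate of conflicts on $J$ is within $\eta$ of the rate on $[k]$ for every template. Fix a $J$ for which this holds for all but a fraction $\nu$ of $P$.

Assign to $\xi$ the first template, if there is one, whose conflict rate on $J$ is at most $2\eta$. Call $\xi$ *regular* if it is assigned a template and has at most $3\eta k$ conflicts with it. At most a fraction $\delta+\nu$ of $P$ is irregular.

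Split $P$ by the value of $y_J$, and split each resulting box into the cells of Lemma 2 for the coordinates in $J$. This gives at most $4^r\binom{h+r}r$ cells. The assignment of templates is constant on each cell.

*Step 2: making most neurons constant.* An entry of a set $C$ is *$i$-extreme in $C$* if it is among the first or the last $\lfloor\rho^7|C|\rfloor$ entries of $C$ sorted by coordinate $i$.

Starting from a cell $C_0$, let $C_{l+1}$ consist of the entries that are extreme in $C_l$ for more than $4\rho^7k$ indices. Markov's inequality gives $|C_{l+1}|\le|C_l|/2$. Split each $C_l\setminus C_{l+1}$ according to the set $E$ of indices at which an entry is extreme in $C_l$. This gives at most $(h+1)\binom k{\le4\rho^7k}$ parts, which depend only on $C_0$.

In each cell, discard the first $C_l$, if any, in which more than a fraction $\eta$ is irregular. In total this discards at most a fraction $(\delta+\nu)/\eta$ of $P$.

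In a nonempty $C_l$ that is not discarded as a whole, the average number of conflicts with the cell's template is at most $4\eta k$. So at most $4\rho k$ indices have conflicts at more than $\rho^7|C_l|$ entries. At any other non-star index $i$, the conflicting entries form an initial or final segment in coordinate $i$, and hence are $i$-extreme.

It follows that on each remaining part, $y$ is constant outside a set $F$ of at most $9\rho k$ indices. This set consists of the stars, the indices with many conflicts, and $E$.

*Step 3: describing the other neurons.* Let $D=\rho^{-8}$ and $s=\lceil\rho^7k\rceil$. On each part, process the indices $i\in F$ in increasing order by the following move.

Sort the current set $C$ by coordinate $i$, and cut it into at most $D$ runs of length $\lceil|C|/D\rceil$, the last possibly shorter. At most one run contains both values of $y_i$. The *record* of the move is the number of this mixed run or, if there is none, the number of runs on which $y_i=0$. There are at most $2D+1$ possible records. Then divide $C$ as follows.

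- The mixed run *stays*: the move is repeated on it with the same $i$.
- The rest of $C$ *advances* to the next index. On this set the record determines $y_i$ as a function of the entry.

Stop when a set has advanced $|F|$ times, and discard any set that has stayed $s$ times. There are at most $\binom{|F|+s}s\le\binom ks$ terminal sets.

A mixed run has at least two entries, so $|C|>D$ and its size is at most $2|C|/D$. The discarded fraction is therefore at most

$$\binom ks\Big(\frac2D\Big)^s\le(2e\rho)^s\le\nu .$$

A surviving part, together with the function $\xi\mapsto y_F(\xi)$ on it, is determined by the following *description*:

- the set of indices in $J$, and the cell $C_0$;
- the number $l$ and the sets $E$ and $F$;
- at most $10\rho k$ records, each marked "stay" or "advance".

Over all $(v,\mathcal T)$ there are at most $2^{h+O(\rho\log(1/\rho))k}$ descriptions.

*Step 4: determining the output.* If $k'=k$, split each part by the value of $g(y)$. Each resulting set is determined by the description, this value, and the constant bits of $y$ outside $F$. There are at most $2^{k+1}$ possibilities per description.

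If $k'=0$, the weighted sums entering layer 3 have the form $G(\xi)+v'$ on the part. Here $v'$ is constant, and $G(\xi)\in\mathbb R^{n_3}$ is the contribution of $y_F(\xi)$, which the description determines. The state of layer 3 divides the points $G(\xi)$ into at most $2^{n_3}$ boxes. Split these into the cells of Lemma 2 for the list of points $G(\xi)$. This gives at most $4^{n_3}\binom{h+n_3}{n_3}$ sets, on each of which $g(y)$ is constant. There are at most $2^h\binom{h+n_3}{n_3}$ possible cells per description.

Add all sets that can arise in Step 4 to $\mathcal F$. In both cases $|\mathcal F|\le2^{k'+3h}$. For one pair $(v,\mathcal T)$, the four steps produce at most $2^{O(\rho^7\log(1/\rho))k}\le2^{\sigma k}$ sets, because the factors from Steps 1 and 4 are at most $2^{\rho^7k}$ for small $\beta$. The sets on which $g(y)=o$ form the required simple set. □

### 5.2 The Algorithm

**Algorithm 1** *ApproxP* - Approximates a Probabilistic Rule

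**Input:** A threshold network, the probabilities $p_j$, and $0<\varepsilon<1$.
**Output:** A number within $\varepsilon$ of $\Pr(z=1)$.

1. If $k<k_0$ or $n/\varepsilon>2^{\beta^2k}$, return the result of method (4).
2. Use Lemma 7 to partition $[n]$ into light blocks $B_1,\dots,B_b$ and a set $B_0$ of fewer than $t$ inputs.
3. For $l=1,\dots,b$, compute the list $P_l$ of Lemma 4 for $B_l$, and index it by $\{0,1\}^h$.
4. Take $\mathrm{Ext}$ from (F4) with $m=k'+6h$ and $\delta=2^{-\lceil2\sigma k\rceil}$.
5. By enumeration, compute and return the expectation of
$$g\Big(H\Big(X_{B_0}+\sum_{l=1}^bP_l[\mathrm{Ext}(\mathbf s,\mathbf r_l)]-\theta\Big)\Big)$$
over the inputs in $B_0$ and independent uniform strings $\mathbf s,\mathbf r_1,\dots,\mathbf r_b$.

**Theorem 12.** *For all $\alpha,\gamma>0$ there is a constant $c$ such that the following holds. Consider a threshold network with $L\ge3$ layers and arbitrary integer weights, whose inputs are independent with $p_j\in[\alpha,1-\alpha]$. Let $N$ be the bit length of the instance. Then ApproxP deterministically computes $\Pr(z=1)$ within additive error $\varepsilon$ in time*
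$$2^{\gamma n_2}\,\min\{2^{n_2},c^{\,n_3}\}\,(N/\varepsilon)^c .$$

*Proof.* If the algorithm stops in line 1, it is correct by Lemma 3, and (4) is polynomial in $N/\varepsilon$. Suppose that it continues.

*Running time.* Lines 2 and 3 take time $2^{O(h)}\mathrm{poly}(N)$. Each $\mathbf r_l$ has $O(\sigma k)$ bits, and $t\sigma=\sqrt\rho$. So line 5 has $2^{k'+O(\rho^{1/3})k}$ terms, with an absolute constant in the exponent. For small $\rho$ the total time is at most $2^{k'+\gamma k}\mathrm{poly}(N)$. By the definition of $k'$, we have $2^{k'}\le\min\{2^k,c^{n_3}\}$ whenever $c\ge2^{1/\beta}$.

*Correctness.* Let $\mathcal F_l$ be the family of Lemma 11 for $P_l$. Call $\mathbf s$ *good* if the estimate in (F4) holds for every member of every $\mathcal F_l$. The fraction of strings that are not good is at most
$$t\,2^{k'+3h}\,2^{2h+1}/2^{k'+6h}\le2t\nu .$$

Fix a good $\mathbf s$, and put $X'_l=P_l[\mathrm{Ext}(\mathbf s,\mathbf r_l)]$. These vectors are independent. On any simple set, $X'_l$ and $P_l$ differ in probability by at most $2^{-\sigma k}\le\nu$. For $0\le l\le b$ define

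$$Y_l=X_{B_0}+\sum_{1\le j\le l}X'_j+\sum_{l<j\le b}X_{B_j}-\theta .$$

Then $Y_0=S$. By Lemmas 4 and 11(a), $Y_l$ and $S$ differ on any box of order $2d$ by at most $t(2^{-6\rho k}+2^{-\sigma k})\le(\rho/2)^{2d}$. Thus Lemma 9 applies to every $Y_l$.

To compare $Y_{l-1}$ with $Y_l$, condition on the sum $v$ of their common terms. Let $\chi(v)$ be the probability that $X_{B_l}+v$ is crowded for $B_l$, and take $\mathcal T$ from Lemma 10.

First replace $X_{B_l}$ by $P_l$. The number of patterns that fit $\mathcal T$ is at most
$$2^{\sqrt\beta k}\,2^{4\rho k}\binom k{\le\eta k}\le2^{5\rho k}.$$
Each is given by a box. By Lemma 4, the probability of any set of these patterns changes by at most $2^{-\rho k}\le\nu$. Consequently at most a fraction $\chi(v)+2\nu$ of $P_l$ fails to fit $\mathcal T$, and the probability of output 1 changes by at most $\chi(v)+3\nu$.

Next replace $P_l$ by $X'_l$. By Lemma 11(b), the probability of each output $o\in\{0,1\}$ decreases by at most $(\chi(v)+4\nu)/\eta+\nu$. The two probabilities sum to 1, so this also bounds the absolute change.

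Together the two replacements cost at most $2(\chi(v)+4\nu)/\eta$. The mean of $\chi(v)$ is the probability that $Y_{l-1}$ is crowded for $B_l$, which is at most $2^{t+4}\nu$ by Lemma 9. Summing over $l$ and allowing for the strings that are not good, the total error is at most

$$\Big(\frac{2t(2^{t+4}+4)}{\eta}+2t\Big)\,2^{-2\beta^2k}\le2^{-\beta^2k}\le\varepsilon .$$

The last two inequalities hold because the algorithm did not stop in line 1. □

Setting $n_3=1$ gives the following.

**Corollary 13.** *For every fixed $\gamma>0$, a probabilistic rule of a network with one hidden layer of $k$ neurons can be computed deterministically, within additive error $\varepsilon$, in time $2^{\gamma k}\,\mathrm{poly}(N/\varepsilon)$.*

## 6 Conclusions

We have shown that a guaranteed additive error is enough to remove the pseudo-polynomial factor from probabilistic rule extraction. The remaining dependence on the first hidden layer is $2^{(1+\gamma)n_2}$ in general, and $2^{\gamma n_2}$ when the next layer is much narrower.

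The result is theoretical. The constant $c$ grows very quickly as $\gamma$ decreases, and exact dynamic programming remains preferable for small weights and few hidden neurons, or when very small probabilities must be detected.

Two questions remain. The first is whether the exponent of $N/\varepsilon$ can be made independent of $\gamma$. The second is whether the input probabilities may be arbitrarily close to 0 or 1. The only place where we exclude this is Claim 2 in the proof of Lemma 9.
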